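\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}

\title{A One-Lemma Analysis of\\ Distributed Optimization over Block-Cyclic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study federated learning in which $N$ clients hold non-i.i.d.\ data whose distributions cycle through $M$ blocks. For this setting, Ding et al.\ (2020) introduced two algorithms, MM-PSGD and MC-PSGD, that return one predictor per block and come within $O(1/\sqrt{NT})$ of the best single model after $T$ iterations. Their proof for MM-PSGD uses seven lemmas and a convergence theorem for non-convex parallel SGD. We derive the guarantees of both algorithms from one elementary lemma, with the same learning rates, communication intervals, and block lengths. Following an idea from the analysis of random reshuffling, we treat a communication round as a single step and measure the loss at its end. The squared gradient then has a favorable sign and can be discarded, and the bound applies directly to the models that the server averages. The proof gives an explicit constant and does not need strong convexity.
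\end{abstract}

\section{Introduction}

In federated learning (FL), clients run stochastic gradient descent (SGD) on their own data, and a server periodically averages their models \citep{mcmahan}. The data differ from client to client, and they often change with the time of day. The \emph{block-cyclic} model describes this variation by splitting training into cycles and each cycle into blocks, with a separate distribution for every block.

\citet{eichner} analyzed block-cyclic data for a single client. They showed that averaging the SGD iterates of each block separately gives predictors that compete with the best single model. \citet{ding} extended this to $N$ clients that communicate intermittently.\footnote{A conference version appeared in 2024. Our statements, lemma numbers, and comparisons refer to the arXiv version.} Their main theorem says that Multi-Model Parallel SGD (MM-PSGD) has excess loss $O(1/\sqrt{NT})$, a linear speedup in $N$. Their second theorem says that Multi-Chain Parallel SGD (MC-PSGD) also competes with the optimum of each block.

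Most of their proof is spent on two obstacles: (1) \textbf{the squared gradient:} the usual SGD recursion leaves the squared gradient of the current block's objective, which does not vanish at the global optimum; and (2) \textbf{the virtual iterates:} the recursion controls the clients' average at all iterations, whereas the predictors use only the averages that are communicated. For the first, they apply the non-convex theorem of \citet{yu} inside every block. For the second, they carry out a separate descent argument. We avoid both by writing the recursion for a whole round and expanding it around the model at the \emph{end} of the round. \citet{mishchenko} used this expansion for an epoch of random reshuffling. We combine it with the gradient noise of parallel clients and with objectives that change over time.

This paper contributes the following: (1) We give a self-contained proof of the main theorem of \citet{ding} from a single lemma, and the same lemma proves their second theorem. (2) We weaken strong convexity to convexity and make the constant explicit. (3) We trace their condition on the block length to one misaligned step at each block boundary. The condition disappears when rounds are aligned with blocks.

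\section{Preliminaries}

There are $N$ clients and $M$ blocks. Client $i$ has distribution $D_m^i$ in block $m$. For a loss $f$, define
\[
F_m^i(\bx)=\E_{\xi\sim D_m^i}[f(\bx,\xi)],\qquad
F_m=\frac1N\sum_{i=1}^N F_m^i,\qquad
F=\frac1M\sum_{m=1}^M F_m .
\]
Let $\bx^*$ minimize $F$, and let $\bx_m^*$ minimize $F_m$.

Training has $C$ cycles, each of which visits blocks $1,\dots,M$ in order. A visit lasts $K=EI$ iterations, where $E$ is the number of rounds per visit and $I$ is the communication interval. Thus $T=CMK$. Iteration $t=(c-1)MK+(m-1)K+k$, with $1\le k\le K$, belongs to block $m(t)=m$. In that iteration, client $i$ draws $\xi_t^i\sim D_{m(t)}^i$. As usual, the samples are independent, the stochastic gradients are unbiased, and all clients have the same fixed initial model.

The assumptions below hold for all $m$ and $i$ and all $\bx,\by$ in the space of models $\X$. This is a convex set containing $\bx^*$, every $\bx_m^*$, and all models generated during training.

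\begin{assumption}[Convexity]\label{as:convex}
$F_m^i(\by)\ge F_m^i(\bx)+\langle\nabla F_m^i(\bx),\by-\bx\rangle$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$F_m^i(\by)\le F_m^i(\bx)+\langle\nabla F_m^i(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
$\E_{\xi\sim D_m^i}\|\nabla f(\bx,\xi)-\nabla F_m^i(\bx)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded Gradient Norm]\label{as:grad}
$\E_{\xi\sim D_m^i}\|\nabla f(\bx,\xi)\|^2\le G^2$.
\end{assumption}

\begin{assumption}[Bounded Model Parameters]\label{as:model}
$\|\bx\|\le B$.
\end{assumption}

These are the five assumptions of \citet{ding}, except that their first one requires $\mu$-strong convexity. They leave the set $\X$ implicit.

Several analyses of local SGD for a fixed objective are close to ours, but each leaves at least one of the two obstacles in place. \citet{stich} and \citet{wang} bound the loss along the virtual iterates, so a transfer to the communicated models would still be needed. \citet{karimireddy} treat a whole round at once and measure the loss at its start. They absorb the squared gradient into the optimality gap. That step is unavailable here, because $F_m(\bx)-F_m(\bx^*)$ may be negative.

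The closest argument is the convex analysis of random reshuffling by \citet[Theorem~3]{mishchenko}, who compare an epoch with an implicit gradient step. We take from them the expansion around the final point and the use of distances to that point. For a single stochastic step, measuring the loss after the update, so that only the variance is paid for, is standard \citep{lan,dekel}. Inequality~\eqref{eq:three} below is also standard \citep[see][Lemma~5]{karimireddy}, and the blockwise use of Jensen's inequality is due to \citet{eichner}. Our proof does not invoke a result from any of these papers.

\section{Algorithm Design}

We recall the two algorithms of \citet{ding}, keeping their order of operations.

\subsection{Multi-Model Parallel SGD}

Iteration $t=1,\dots,T$ has two parts. First, if $I$ divides $t$, the server replaces every local model $\bx_t^i$ by the average $\bar\bx_t=\frac1N\sum_i\bx_t^i$. Then each client takes the step
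\[
\bx_{t+1}^i=\bx_t^i-\gamma\bg_t^i,\qquad \bg_t^i=\nabla f(\bx_t^i,\xi_t^i).
\]
Write $\bar\bx_0$ for the initial model. For $r=1,\dots,T/I$, \emph{round} $r$ leads from $\bar\bx_{(r-1)I}$ to $\bar\bx_{rI}$ through the steps
\[
J_r=\{t\ge1:\ (r-1)I\le t<rI\}.
\]
The server credits this round to block $m_r=m(rI)$. Each block is credited with $CE$ rounds, and its predictor is
\[
\tilde\bx_m=\frac1{CE}\sum_{r:\,m_r=m}\bar\bx_{rI}.
\]

Since averaging precedes the local step, rounds and blocks are offset by one iteration. Put $b_r=1$ if round $r$ opens a visit, that is, if $E$ divides $r-1$, and put $b_r=0$ otherwise. If $b_r=0$, the round has $I$ steps, all in block $m_r$. If $b_r=1$, it has $I-1$ steps in block $m_r$, and the remaining step belongs to the previous visit or, for $r=1$, is absent.

\subsection{Multi-Chain Parallel SGD}

MC-PSGD runs the chain above together with one \emph{block-separate} chain for each block. In round $r$, the clients load the stored model of block $m_r$ and take the steps $t\in J_r$ with learning rate $\eta$. The server stores their average $\bar\by_{rI}$ as the new model of that block.

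Each client $i$ then reports its local loss $F_{m_r}^i$ at $\bar\bx_{rI}$ and at $\bar\by_{rI}$. The server lets $\bar\bu_{rI}$ be the model with the smaller average loss, so that
\begin{equation}\label{eq:select}
F_{m_r}(\bar\bu_{rI})=\min\{F_{m_r}(\bar\bx_{rI}),\,F_{m_r}(\bar\by_{rI})\}.
\end{equation}
The predictor of block $m$ is $\tilde\bu_m=\frac1{CE}\sum_{r:\,m_r=m}\bar\bu_{rI}$.

We read a client's loss on its local data as the value of its local objective, which is the reading that justifies Lemma~8 of \citet{ding}. If it meant the loss on a single sample, their guarantee for individual blocks would be false (Lemma~\ref{lem:sample}).

\section{Convergence Analysis}

Assumptions \ref{as:convex}--\ref{as:model} are in force throughout, and we set
\[
A=\frac{4(LB+G)^2+\sigma^2}{2L}.
\]

\subsection{Convergence of Multi-Model Parallel SGD}

A round moves the global model from $\bz$ to $\bz^+=\bz-\gamma(\bv+\be)$, where $\bv$ collects the exact local gradients and $\be$ collects their noise. Given a comparator $\bx$, we move the gradients to the left before squaring:
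\begin{equation}\label{eq:key}
(\bz^+-\bx)+\gamma\bv=(\bz-\bx)-\gamma\be .
\end{equation}
On the right, the noise is uncorrelated with $\bz-\bx$, so it contributes only its variance. On the left, $\gamma^2\|\bv\|^2$ can be dropped, and the cross term $\langle\bv,\bz^+-\bx\rangle$ controls the excess loss of the communicated model $\bz^+$.

\begin{theorem}\label{thm:mm}
Let $\gamma=\frac{\sqrt N}{L\sqrt T}$, $I\le T^{1/4}/N^{3/4}$, and $K>CMN$. Then the predictors of MM-PSGD satisfy
\[
\frac1M\sum_{m=1}^M\E[F_m(\tilde\bx_m)]-F(\bx^*)\le\frac{A}{\sqrt{NT}}.
\]
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:mm}}]
We need one lemma, which Appendix~\ref{app:mm} derives from \eqref{eq:key}.

\begin{lemma}[Regret of one round]\label{lem:round}
Suppose that the clients start round $r$ from a common model $\bz$ determined by earlier samples, use any learning rate $\gamma>0$, and finish with average $\bz^+$. Then for every fixed $\bx\in\X$,
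\[
\E[F_{m_r}(\bz^+)]-F_{m_r}(\bx)\le
\frac{\E\|\bz-\bx\|^2-\E\|\bz^+-\bx\|^2}{2\gamma I}
+\frac{\gamma\sigma^2}{2N}+2L\gamma^2I^2G^2+\frac{4BG}{I}\,b_r .
\]
\end{lemma}

Take $\bx=\bx^*$ and average over the $T/I$ rounds. The squared distances telescope, and the initial one is at most $4B^2$. All blocks are credited equally often, and $b_r=1$ in a fraction $1/E$ of the rounds. Hence
\begin{equation}\label{eq:sum}
\frac IT\sum_{r=1}^{T/I}\E[F_{m_r}(\bar\bx_{rI})]-F(\bx^*)
\le\frac{2B^2}{\gamma T}+\frac{\gamma\sigma^2}{2N}+2L\gamma^2I^2G^2+\frac{4BG}{K}.
\end{equation}
The hypotheses give $L^2\gamma^2I^2\le1/\sqrt{NT}$ and $K^2>CMNK=NT$. So the right side is at most
\[
\frac1{\sqrt{NT}}\Big(2LB^2+\frac{\sigma^2}{2L}+\frac{2G^2}{L}+4BG\Big)=\frac{A}{\sqrt{NT}}.
\]
By Jensen's inequality for each $F_m$, the left side of \eqref{eq:sum} is at least $\frac1M\sum_m\E[F_m(\tilde\bx_m)]-F(\bx^*)$.
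\end{proof}

The hypothesis $K>CMN$ serves only to bound $4BG/K$, the cost of the one-iteration offset. If the server averages \emph{after} the local step of iteration $rI$, every round consists of $I$ steps in its own block. Lemma~\ref{lem:round} then holds without its last term, and the theorem holds for every block length. With the original order of operations, the hypothesis cannot simply be deleted (Lemma~\ref{lem:short}).

\subsection{Convergence of Multi-Chain Parallel SGD}

Lemma~\ref{lem:round} also applies to each block-separate chain, whose horizon is $T/M$. The selection rule passes the guarantees of both chains to the predictors.

\begin{theorem}\label{thm:mc}
Let $\gamma=\frac{\sqrt N}{L\sqrt T}$, $\eta=\frac{\sqrt{NM}}{L\sqrt T}$, $I\le(T/M)^{1/4}/N^{3/4}$, and $K>CMN$. Then the predictors of MC-PSGD satisfy
\[
\frac1M\sum_{m=1}^M\E[F_m(\tilde\bu_m)]-F(\bx^*)\le\frac{A}{\sqrt{NT}}
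\]
and, for every block $m$,
\[
\E[F_m(\tilde\bu_m)]-F_m(\bx_m^*)\le\frac{A\sqrt M}{\sqrt{NT}}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mc}.
\end{proof}

\section{Conclusion}

Both guarantees of \citet{ding} follow from one inequality for a communication round. Their variance and drift estimates (Lemmas 2 and 3 in their paper) survive as short steps in its proof. We do not need their bound on the average squared gradient (Lemma~4), the non-convex theorem behind that bound, or their transfer from virtual to communicated iterates (Lemma~6). The resulting bounds hold for convex objectives and do not depend on a strong convexity modulus.

\appendix

\section{Proof of Theorem \ref{thm:mm}}\label{app:mm}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:round}}]
Identity \eqref{eq:key} holds with
\[
\bv=\frac1N\sum_{t\in J_r}\sum_{i=1}^N\nabla F_{m(t)}^i(\bx_t^i),\qquad
\be=\frac1N\sum_{t\in J_r}\sum_{i=1}^N\big(\bg_t^i-\nabla F_{m(t)}^i(\bx_t^i)\big).
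\]
Order the samples by $t$ and then by $i$. Each of the at most $IN$ summands of $\be$ has mean zero given the earlier samples, so the summands are orthogonal in expectation to one another and to $\bz-\bx$. Square \eqref{eq:key}, drop $\gamma^2\|\bv\|^2$ on the left, and use Assumption~\ref{as:var} on the right:
\begin{equation}\label{eq:square}
\E\|\bz^+-\bx\|^2+2\gamma\,\E\langle\bv,\bz^+-\bx\rangle\le\E\|\bz-\bx\|^2+\frac{\gamma^2I\sigma^2}{N}.
\end{equation}

Next, apply smoothness from $\bx_t^i$ to $\bz^+$ and convexity from $\bx_t^i$ to $\bx$, and subtract:
\begin{equation}\label{eq:three}
F_{m(t)}^i(\bz^+)-F_{m(t)}^i(\bx)\le\langle\nabla F_{m(t)}^i(\bx_t^i),\bz^+-\bx\rangle+\frac L2\|\bz^+-\bx_t^i\|^2 .
\end{equation}
In the norm $(\E\|\cdot\|^2)^{1/2}$, each local step has length at most $\gamma G$ by Assumption~\ref{as:grad}. So every local model of the round, and hence also the average $\bz^+$, is within $\gamma IG$ of $\bz$, which gives $\E\|\bz^+-\bx_t^i\|^2\le4\gamma^2I^2G^2$. Write $\Delta_m=\E[F_m(\bz^+)]-F_m(\bx)$. Taking expectations in \eqref{eq:three}, averaging over $i$, and summing over $t$ yields
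\begin{equation}\label{eq:loss}
\sum_{t\in J_r}\Delta_{m(t)}\le\E\langle\bv,\bz^+-\bx\rangle+2L\gamma^2I^3G^2 .
\end{equation}

If $b_r=0$, the left side of \eqref{eq:loss} equals $I\Delta_{m_r}$. If $b_r=1$, one of these $I$ terms is replaced or missing. Assumption~\ref{as:grad} gives $\|\nabla F_m\|\le G$ on $\X$, and $\X$ has diameter at most $2B$, so $|\Delta_m|\le2BG$ for all $m$. In both cases, therefore, the left side is at least $I\Delta_{m_r}-4BGb_r$. Bounding the inner product by \eqref{eq:square} and dividing by $I$ proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:mc}}\label{app:mc}

\begin{proof}
By Jensen's inequality and \eqref{eq:select},
\begin{equation}\label{eq:both}
F_m(\tilde\bu_m)\le\frac1{CE}\sum_{r:\,m_r=m}\min\{F_m(\bar\bx_{rI}),\,F_m(\bar\by_{rI})\}.
\end{equation}
The hypotheses of Theorem~\ref{thm:mm} hold. Keeping the first entry of each minimum, averaging over $m$, and applying \eqref{eq:sum} gives the first claim.

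Now fix $m$ and keep the second entry. In the separate chain of block $m$, each of the $CE=T/(MI)$ rounds starts where the previous one ended, and a fraction $1/E$ of them have $b_r=1$. Averaging Lemma~\ref{lem:round} over these rounds, with learning rate $\eta$ and $\bx=\bx_m^*$, we get from \eqref{eq:both}
\[
\E[F_m(\tilde\bu_m)]-F_m(\bx_m^*)\le\frac{2B^2}{\eta T'}+\frac{\eta\sigma^2}{2N}+2L\eta^2I^2G^2+\frac{4BG}{K},\qquad T'=\frac TM .
\]
Here $\eta=\sqrt N/(L\sqrt{T'})$, $I\le(T')^{1/4}/N^{3/4}$, and $K^2>NT'$. The calculation after \eqref{eq:sum} therefore bounds the right side by $A/\sqrt{NT'}$.
\end{proof}

\section{Other Supplementary Lemmas}

The proofs above do not use the following two lemmas, which only explain the hypotheses. In both, $\X=[-1,1]$ and $f(x,\xi)=\frac12(x-\xi)^2$ with $\xi\in\{-1,1\}$. Steps with learning rate at most $1$ stay in $\X$. The objectives are $1$-strongly convex, and Assumptions \ref{as:convex}--\ref{as:model} hold with $L=B=\sigma=1$ and $G=2$.

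\begin{lemma}[Short blocks]\label{lem:short}
If the hypothesis $K>CMN$ is deleted from Theorem~\ref{thm:mm}, the excess loss can be at least $N/(2\sqrt{NT})$, for every $N$ and every even $T\ge N^3$.
\end{lemma}

\begin{proof}
Take $M=2$ and $K=I=1$. All clients see $\xi=1$ in block 1 and $\xi=-1$ in block 2. We have $\gamma=\sqrt{N/T}\le1$. Start at $-a$, where $a=\gamma/(2-\gamma)$. The iterates alternate between $-a$ and $a$, so $\tilde x_1=-a$ and $\tilde x_2=a$. Since $F(x^*)=\frac12$, the excess loss is $\frac12(1+a)^2-\frac12\ge\gamma/2$.
\end{proof}

\begin{lemma}[Selection from one sample]\label{lem:sample}
Suppose that MC-PSGD compares the sample losses $f(\cdot,\xi_t^i)$ in place of the local objectives. Then, for arbitrarily large $T$, there is an instance with $N=1$ and $M=2$ that meets the hypotheses of Theorem~\ref{thm:mc} and has $\E[F_1(\tilde u_1)]-F_1(x_1^*)\ge1/128$.
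\end{lemma}

\begin{proof}
Take $I=1$ and $K=8C$, so that $T=16C^2$, $\gamma=2/K$, and $\eta=\sqrt2\,\gamma<1$. Let $\xi$ be uniform on $\{-1,1\}$ in block 1 and equal to $1$ in block 2. Start all chains at $1$. Since every sample has nonnegative mean, $\E[\bar y_t]\ge0$.

In block 1, the rule selects the larger of $\bar x_t$ and $\bar y_t$ if $\xi_t=1$, and the smaller otherwise. As $\xi_t$ is independent of this pair, $\E[\bar u_t]=\frac12\E[\bar x_t+\bar y_t]\ge\frac12\E[\bar x_t]$.

Let $q=(1-\gamma)^K\le e^{-2}<\frac14$. Each visit to block 1 follows either the initialization or $K$ steps toward $1$, so it begins with $\bar x_t\ge1-q$. During the visit, each step multiplies $\E[\bar x_t]$ by $1-\gamma$. The average of $\E[\bar x_t]$ over the visit is thus at least $(1-q)^2/(\gamma K)>\frac14$. Hence $\E[\tilde u_1]\ge\frac18$, and $\E[F_1(\tilde u_1)]-F_1(x_1^*)=\frac12\E[\tilde u_1^2]\ge\frac1{128}$.
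\end{proof}

\end{document}
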